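\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\title{Work, Depth and Division in Block Computation of the Adjoint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let a matrix over a commutative domain be split into $k\times k$ blocks of order $m$, $k\ge2$. Its adjoint can be computed with $O(k^3)$ block multiplications, $k$ rounds of recursive calls, and divisions by scalars. We find the price of improving on this when blocks may only be added, multiplied, scaled by arbitrary rational functions of the input, and passed to recursive calls. For fixed $k$, saving even one round costs $\Theta(\sqrt m)$ multiplications and calls, provided the scalars are defined on some input with diagonal blocks. Avoiding division also costs $\Theta(\sqrt m)$ such operations, however many rounds are allowed. Finally, consider inversion algorithms with constant coefficients that are valid for noncommuting entries. If each processor holds $s\ge2$ blocks and may perform any rational computation on them, then $k/s$ rounds of communication are necessary and $O(k/s+\log^2k)$ are sufficient.
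\end{abstract}

\section{Statement of the problem}

We write $Y^*$ for the adjoint of a square matrix $Y$, so that $YY^*=\det(Y)I$. Over a commutative domain, the method of Malaschonok \cite{Ma} finds the adjoint from six products and two recursive calls of half the order. It is a fraction-free form of Strassen's inversion \cite{St}. Akritas and Malaschonok \cite{AM} shortened its critical path at the price of a third call. For a matrix with block rows $(A\ C)$ and $(B\ D)$ they compute $A^*$ and $B^*$ concurrently, and then the adjoint of
$$
\det(A)\,B^*D-\det(B)\,A^*C .
$$

Both methods have two rounds of calls, so their depth is linear in the order of the matrix, and both divide. This raises three questions. Can more redundant work remove a round of calls? Can it remove the divisions, and so carry block recursion over to commutative rings? How often must processors communicate if their local work is free? We answer these questions in the following models, where $K$ is a field, for instance the field of fractions of the domain, and $k\ge2$.

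\begin{definition}
Let $\cA=(A_{ij})$ consist of $k\times k$ blocks of order $m$. A \emph{block scheme} of length $M$ is a sequence of $M$ operations, each a product $YY'$ or a call $Y^*$. The operands and the outputs are linear combinations of $I$, the $A_{ij}$ and earlier results. The coefficients are arbitrary rational functions over $K$ of the entries of $\cA$.

The \emph{number of rounds} is the greatest length of a chain of calls, each depending on the preceding one. The scheme is \emph{regular} if there is an input over an extension of $K$, with all blocks diagonal, at which no coefficient has a pole. It is \emph{division-free} if all coefficients are polynomials.
\end{definition}

Thus determinants, traces and all other scalars are free of charge, and the scheme may depend on $m$. The recursive steps of \cite{Ma} and \cite{AM} are regular schemes with $k=2$, of lengths 8 and 9. Block elimination gives a regular scheme of length $O(k^3)$ with $k$ rounds. We prove that a scheme for $\cA^*$ has length
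\begin{equation}\label{main}
M>\sqrt{m/(4k)}-k^2-2
\end{equation}
if it is regular and has fewer than $k$ rounds (Theorem 1), or if it is division-free (Theorem 2).

For fixed $k$ this is the right order in both cases. By the Cayley--Hamilton theorem, $\cA^*$ is a polynomial of degree $km-1$ in $\cA$ whose coefficients are polynomials in the entries. The method of Paterson and Stockmeyer \cite{PS} evaluates it with $O(k^3\sqrt{km})$ block products, no calls and no divisions; compare \cite{PrS}. So, up to a constant factor, removing one round is as expensive as removing all of them.

\begin{definition}
A \emph{program} is a block scheme with constant coefficients and with inversions $Y^{-1}$ in place of calls. A \emph{network} is a program whose steps, linear combinations included, are distributed over the nodes of an acyclic graph. A node reads some input blocks and some results of preceding nodes, and performs any number of steps on them and on $I$. The \emph{depth} is the greatest number of nodes on a path. A network for $\cA^{-1}$ is \emph{correct} if it is defined on generic blocks of some order, and gives the right output for every such order.
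\end{definition}

Correctness means validity for noncommuting entries, that is, in the free skew field \cite{Am}. We prove that a correct network whose nodes read at most $s$ blocks has depth at least $k/s$ (Theorem 3). For $s\ge2$, depth $O(k/s+\log^2k)$ is attained (Theorem 4).

The closest earlier result is due to Reutenauer \cite{Re}: in the free field, an entry of the inverse of a generic matrix of order $k$ needs $k$ nested inversions. Hrube\v s and Wigderson \cite{HW} deduced lower bounds for noncommutative formulas from it. These results concern constant coefficients and identities valid for all $m$. The dimension bounds of \cite{DM} carry them to a given $m$ only for programs of length $O(\log m)$, since a program must first be unfolded into a formula. They also do not apply to networks, where a single node may contain any number of nested inversions. The trade-offs between communication and synchronization in \cite{SCKD} are proved for given dependency graphs, such as that of elimination.

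Outside the block model, Kaltofen and Pan \cite{KP} reach polylogarithmic depth by a randomized algorithm with nearly the work of matrix multiplication. Villard \cite{Vi} has recently computed the adjoint over any commutative ring in $O(n^\beta)$ operations, where $n$ is the order and $\beta>2$ is an exponent of matrix multiplication. Both use narrow submatrices of intermediate results. Theorems 1 and 2 show that, for fixed $k$, recursion by regular block schemes cannot reproduce either result.

Section 2 studies programs on matrices of small rank. Section 3 proves the three lower bounds. Section 4 gives the algorithm that matches the third one, with an example, and Section 5 discusses the results and their limits.

\section{Programs on matrices of small rank}

In this section programs have coefficients in an infinite field $F$. A \emph{point of size $\mu$} is a $k\times k$ array $\xi$ of $\mu\times\mu$ matrices over an extension of $F$. We also regard it as a matrix of order $k\mu$. It has \emph{level $r$} if $\rk\xi\le r\mu$, that is, if $\xi=UV$, where $U$ and $V$ are $k\times r$ and $r\times k$ arrays of $\mu\times\mu$ matrices. If the entries of $U$ and $V$ are independent indeterminates, $\xi$ is the \emph{generic point} of this size and level. A program is \emph{defined} at $\xi$ if all matrices that it inverts there are nonsingular. Such points form its \emph{domain}.

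Direct sums of points are taken block by block, and programs respect them. A direct sum of copies of $\xi$ has the level of $\xi$, and every point is a specialization of the generic point of its size and level. So if finitely many programs are each defined at some point of level $r$, they are all defined at the generic point of level $r$ whose size is a common multiple. We use the same remark for nonzero values and for lower bounds on ranks.

Let $S(\xi)$ be the Schur complement of the leading $(k-1)\times(k-1)$ array of $\xi$. Block $(k,k)$ of $\xi^{-1}$ is $S(\xi)^{-1}$. At a generic point $\xi^\circ$ of level $k-1$, the leading array is nonsingular and $S(\xi^\circ)=0$. All our lower bounds end with the following consequence, in which $x$ is a point of the size of $\xi^\circ$ with indeterminate entries.
\begin{quote}
$(*)$\quad If $0\ne u\in F$, some entry of $uS(x)^{-1}$ is not defined at $\xi^\circ$.
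\end{quote}

We also use the difference calculus of noncommutative functions \cite{KV}. Let $\xi,\eta$ be points of sizes $\mu,\mu'$ in the domain of a program, and let $\delta$ be a $k\times k$ array of $\mu\times\mu'$ matrices. Denote by $[\xi,\delta,\eta]$ the array with blocks
$\left(\begin{smallmatrix}\xi_{ij}&\delta_{ij}\\0&\eta_{ij}\end{smallmatrix}\right)$.
It lies in the domain. Every result $y$ is block triangular there, with diagonal $y(\xi),y(\eta)$ and a corner $\partial y(\delta)$, and
$$
\partial(yy')=y(\xi)\,\partial y'+\partial y\;y'(\eta),\qquad
\partial(y^{-1})=-y(\xi)^{-1}\,\partial y\;y(\eta)^{-1}.
$$
By induction, $\partial y(\delta)$ is a sum of terms $l(\xi)\delta_{ij}l'(\eta)$, where $l,l'$ are computed by programs, and for $\mu=\mu'$
\begin{equation}\label{diff}
\partial y(\xi-\eta)=y(\xi)-y(\eta).
\end{equation}

The first lemma is a two-sided form of Amitsur's theorem on generic matrices. Its proof follows that of the regularity lemma in \cite{IQS}.

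\begin{lemma}\label{integ}
Let $\xi,\eta$ be independent generic points of sizes $\mu,\mu'$ and of any levels. Consider a linear map between tuples $(\delta_i)$ of $\mu\times\mu'$ matrices whose components are sums of terms $l(\xi)\delta_il'(\eta)$, where $l,l'$ are computed by programs defined at $\xi,\eta$ respectively. Its rank is divisible by $\mu\mu'$. In particular, the value of a program at a generic point is zero or nonsingular.
\end{lemma}
\begin{proof}
Take the skew polynomial ring $F(z_1,\dots,z_\mu,z'_1,\dots,z'_{\mu'})[b,b']$. Here $b$ and $b'$ commute, $b$ permutes the $z_i$ cyclically and fixes the $z_i'$, and $b'$ permutes the $z'_i$ cyclically and fixes the $z_i$. This is a domain finite over its centre, so its central fractions form a division algebra $\Gamma$. Over its centre, $\Gamma$ is a tensor product of cyclic algebras of degrees $\mu$ and $\mu'$. Write it as $\Delta\otimes\Delta'^{\rm op}$.

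Over the algebraic closure of the centre, $\Delta$ and $\Delta'$ are Zariski dense in the matrix algebras of orders $\mu$ and $\mu'$. Hence we can specialize the factors $U,V$ of $\xi$ to arrays over $\Delta$, and those of $\eta$ to arrays over $\Delta'$, keeping all inversions defined and the rank unchanged. The map is now a matrix over $\Gamma$. Elimination over $\Gamma$ brings it to a diagonal matrix of zeros and ones, and each one contributes $\mu\mu'$ to the rank. For the last claim take $\mu'=1$ and the map $\delta\mapsto l(\xi)\delta$.
\qed
\end{proof}

In the next lemma it is essential that the size of the point does not depend on the length of the program.

\begin{lemma}\label{rounds}
A program with at most $k-1$ rounds of inversions that is defined at a point $\sigma$ of size $1$ is defined at the generic point of size $2k$ and level $k-1$.
\end{lemma}
\begin{proof}
We show by induction on $h\le k-1$ that the inversions of the first $h$ rounds are defined at the generic point $\xi$ of size $k+1+h$ and level $h$. For $h=0$ there is nothing to prove. The point $\xi\oplus\sigma$ has size $k+2+h$ and rank at most $h(k+1+h)+k$, so it has level $h+1$. The first $h$ rounds are defined there. Every matrix to be inverted in round $h+1$ is nonzero there, because it is nonzero at $\sigma$. Both facts pass to the generic point of size $k+2+h$ and level $h+1$, where these matrices are nonsingular by Lemma \ref{integ}.
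\qed
\end{proof}

We now show that an arbitrary computation on $s$ blocks raises the level by at most $s$. Fix a program $\Pi$ with results $y_1,\dots,y_s$, defined at some point of level $r_0$, and put $r=r_0+s$. For $\xi,\eta$ in its domain define
$$
J(\delta)=(\partial y_1(\delta),\dots,\partial y_s(\delta)),\qquad J'(\alpha)=J(\alpha\eta),
$$
where $\alpha$ has the shape of $\delta$ and $\alpha\eta$ is the product of arrays. Let $w$ be the supremum of $\rk J/(\mu\mu')$ over all such pairs of points.

\begin{lemma}\label{sat}
There are points $\xi,\eta$ of level $r$ at which $\rk J'=w\mu\mu'$.
\end{lemma}
\begin{proof}
We combine integrality with concavity, as Derksen and Makam \cite{DM} do for a different rank function. For integers $i,j\ge r_0$ let $\rho(i,j)$ be the supremum of $\rk J'/(\mu\mu')$ over $\xi$ of level $i$ and $\eta$ of level $j$. It suffices to take independent generic points. By Lemma \ref{integ}, $\rho(i,j)$ is an integer between $0$ and $s$, and it is attained. Clearly $\rho$ is nondecreasing in each argument.

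Let $i>r_0$. We can attain $\rho(i-1,j)$ and $\rho(i+1,j)$ at pairs $(\xi_-,\eta)$ and $(\xi_+,\eta)$, with the same generic $\eta$ and with $\xi_-,\xi_+$ of the same size. The point $\xi_-\oplus\xi_+$ has level $i$, and its map $J'$ is the direct sum of the two maps. Hence
$$
2\rho(i,j)\ge\rho(i-1,j)+\rho(i+1,j).
$$
The same argument applies to $j$. A nondecreasing concave sequence of integers between $0$ and $s$ is constant after $s$ steps. Thus $\rho(r,r)=\rho(i,r)=\rho(i,i)$ for all $i\ge r$. If also $i\ge k$, every point has level $i$ and a generic $\eta$ is invertible, so $\rho(i,i)=w$.
\qed
\end{proof}

\begin{lemma}\label{node}
Extend $\Pi$ by any number of steps that use only $I$, $y_1,\dots,y_s$ and results of the new steps. If the extended program is defined at some point, it is defined at some point of level $r=r_0+s$.
\end{lemma}
\begin{proof}
We use induction on the new steps. Only an inversion needs attention. Let $G$ be the result to be inverted, and let ``domain'' refer to the program up to $G$. The domain contains points of level $r$. If $G$ is nonzero at one of them, Lemma \ref{integ} completes the step. Suppose that $G$ vanishes at all of them.

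Consider triples $(U,V,Z)$, where $UV$ is a point of level $r$ in the domain and $Z$ is any point of the same size. Then $G(UV+tZ)$ is a power series in $t$ without constant term. It is not zero for all triples: after passing to a common size, we can choose $UV+Z$ to be a point where $G$ is defined and nonsingular. Let $a\ge1$ be the least order in $t$ of these series, over all triples of all sizes.

Take two independent generic triples $(U,V,Z)$ and $(U',V',Z')$ of size $\mu$, and let $\Omega$ be the field generated by their entries. We choose $\mu$ so that the order $a$ is attained and Lemma \ref{sat} holds at $(UV,U'V')$. Put
$$
\xi=UV+tZ,\qquad \eta=U'V'+tZ' .
$$
The maps $J$ and $J'$ at $(\xi,\eta)$ have entries in $\Omega[[t]]$. Some minor of $J'$ of order $w\mu^2$ is a unit. The corresponding columns span a direct summand of the target module, of rank $w\mu^2$. This summand lies in the image of $J$, whose rank is at most $w\mu^2$. So it equals that image. Consequently, for every $\delta$ over $\Omega[[t]]$ there is $\alpha$ over $\Omega[[t]]$ with $J(\delta)=J(\alpha\eta)$. Since $G$ is computed from the $y_i$, it follows that
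\begin{equation}\label{tang}
\partial G(\delta)=\partial G(\alpha\eta).
\end{equation}

For $\alpha$ over $\Omega$ we have, with the same bracket notation for rectangular arrays,
$$
[\xi,\alpha\eta,\eta]=[U,\alpha U',U']\,[V,0,V']+t\,[Z,\alpha Z',Z'].
$$
This is again one of the triples considered, so $\partial G(\alpha\eta)$ is divisible by $t^a$. By linearity the same holds for $\alpha$ over $\Omega[[t]]$. By (\ref{tang}), $\partial G(\delta)$ is divisible by $t^a$ for every $\delta$.

Take $\delta=Z$ and specialize $(U',V',Z')$ to $(U,V,\lambda Z)$, with an indeterminate $\lambda$. This is allowed, because the coefficients of the series are defined whenever $UV$ and $U'V'$ lie in the domain. Now $\xi-\eta=(1-\lambda)tZ$. Writing $G(UV+tZ)=G_at^a+\cdots$ with $G_a\ne0$, we obtain from (\ref{diff})
$$
\partial G(Z)=\frac{G(\xi)-G(\eta)}{(1-\lambda)t}=\frac{1-\lambda^a}{1-\lambda}\,G_at^{a-1}+\cdots .
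$$
This is not divisible by $t^a$, a contradiction.
\qed
\end{proof}

\section{Fundamental theorems}

A scheme or network over $K$ remains valid over an extension, so we may assume $K$ infinite. Only block $(k,k)$ of the output will be used.

We first turn a scheme into a program. Run a scheme of length $M$ on a nonsingular input $\cA$ that is a direct sum of points and at which no coefficient has a pole. Let $\Lambda$ be the list of the values of the coefficients, the determinants of the called blocks, and $\det\cA$. An operand of the $i$-th operation has at most $k^2+i$ coefficients, and the output has at most $k^2+M+1$. So $\Lambda$ has at most
$$
p=M^2+2Mk^2+2M+k^2+2
$$
elements. This count of parameters goes back to \cite{PS}. If (\ref{main}) fails, then
\begin{equation}\label{big}
m\ge4k(M+k^2+2)^2\ge4k(p+2M+2).
\end{equation}

The \emph{frozen program} has the values in $\Lambda$ as its constants. A call whose operand had determinant $d$ is replaced by $Y\mapsto dY^{-1}$ if $d\ne0$, and by $Y\mapsto0$ if $d=0$. The number of rounds does not increase.

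\begin{lemma}\label{freeze}
(a) For all but at most $M$ summands of $\cA$, the frozen program is defined at the summand, and its results are the corresponding diagonal parts of the results of the scheme.

(b) Let the entries of points $\xi_1,\dots,\xi_T$ be algebraically independent over $K$, and let a field $\kappa$ have transcendence degree at most $p$ over $K$. For all but at most $p$ indices $i$, the entries of $\xi_i$ are algebraically independent over $\kappa$.
\end{lemma}
\begin{proof}
(a) All results of the scheme are block diagonal with respect to the summands. If $d\ne0$, then $Y^*=dY^{-1}$. If $d=0$, then $Y^*$ has rank at most one, so it is nonzero on at most one summand. Discard that summand and continue.

(b) Let $N$ be the total number of entries. Their transcendence degree over $\kappa$ is at least $N-p$. If there are $e$ exceptional indices, it is at most $N-e$.
\qed
\end{proof}

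\begin{theorem}
Every regular block scheme with at most $k-1$ rounds that computes block $(k,k)$ of $\cA^*$ satisfies (\ref{main}). For fixed $k$, the least length of a regular scheme for $\cA^*$ with at most $k-1$ rounds is $\Theta(\sqrt m)$.
\end{theorem}
\begin{proof}
Suppose that (\ref{big}) holds. Let $\cA$ be a direct sum of $p+M+1$ points of size $2k$ and of points of size $1$, all entries being independent indeterminates. There are more than $M$ summands of size $1$. This input specializes to any input with diagonal blocks, so by regularity no coefficient has a pole at it.

Put $F=K(\Lambda)$. By Lemma \ref{freeze}(a), the frozen program is defined at a point of size $1$. By Lemma \ref{rounds}, it is therefore defined at the generic point of size $2k$ and level $k-1$.

By both parts of Lemma \ref{freeze}, there is a summand $x$ of size $2k$, with entries independent over $F$, at which the frozen program outputs $\det(\cA)S(x)^{-1}$. Since $0\ne\det\cA\in F$, this contradicts $(*)$. The upper bound was given in Section 1.
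\qed
\end{proof}

{\bf Consequence.} Fix $k$. Suppose that a recursive algorithm for matrices of order $n=k^L$ uses regular schemes of length $o(\sqrt m)$ on blocks of order $m$, and that a result of a call is used only after the call has ended. Then its depth $D$ satisfies $D(km)\ge kD(m)$ for large $m$, so $D(n)=\Omega(n)$.

\medskip
The next theorem has no restriction on rounds. The reason is that the adjoint of a block that vanishes at $\cA=0$ vanishes there to an order close to $m$. Without divisions this factor cannot be removed, and nested calls lose their effect.

\begin{theorem}
Every division-free block scheme that computes block $(k,k)$ of $\cA^*$ satisfies (\ref{main}). For fixed $k\ge2$, the least length of a division-free scheme for $\cA^*$ is $\Theta(\sqrt m)$.
\end{theorem}
\begin{proof}
Suppose that (\ref{big}) holds. Take a direct sum of $T=\lfloor m/(2k)\rfloor$ points $\xi_i$ of size $2k$ and of $m-2kT$ points of size $1$, with independent indeterminate entries generating a field $\Omega$. Let $\cA$ be this sum multiplied by a further indeterminate $\varepsilon$. All coefficients and all entries of all results lie in $\Omega[\varepsilon]$. Let $v$ denote the order in $\varepsilon$; for a matrix it is the least order of an entry.

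Put $F=K(\varepsilon,\Lambda)$. Let $R$ be the ring of elements of $F$ with $v\ge0$, and let $\kappa=R/\varepsilon R\subset\Omega$. Elements of $R$ with algebraically independent residues are, together with $\varepsilon$, algebraically independent over $K$. So $\kappa$ has transcendence degree at most $p$.

Call $\xi_i$ \emph{good} if it is not an exception in either part of Lemma \ref{freeze}. By (\ref{big}), the total size $m'$ of the good summands satisfies
$$
m'\ge2k(T-p-M)\ge m/2+1 .
$$
The entries of a good summand are independent over $\kappa$. Hence the order of a polynomial in them over $F$ is the least order of its coefficients. We may thus identify every good summand with one indeterminate point $x$ over $F$, preserving $v$. On each of them the scheme acts as the frozen program on $\varepsilon x$.

Let $\xi^\circ$ be the generic point over $\kappa$ of size $2k$ and level $k-1$. We claim that every nonzero noncommutative polynomial $g$ over $\kappa$ of degree less than $2k$ is nonsingular at $\xi^\circ$. Choose a word of $g$, of length $l$. For $1\le i\le l$, put $1$ in position $(i,i+1)$ of the block named by its $i$-th letter, and put zeros elsewhere. This point has rank at most $l$, hence level $1\le k-1$. Entry $(1,l+1)$ of the value of $g$ is the coefficient of the word. So $g(\xi^\circ)\ne0$, and Lemma \ref{integ} proves the claim. In particular, the words in $x$ of length less than $2k$ are linearly independent over $\kappa$.

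Let $R^\circ$ be the ring of fractions $f_1/f_2$, where $f_1,f_2$ are polynomials over $R$ in the entries of $x$ and the residue of $f_2$ does not vanish at $\xi^\circ$. The residue of an element $z\in R^\circ$ is defined at $\xi^\circ$, and $z$ is a unit if this residue is nonzero there. If $v(z)\ge j$, then $\varepsilon^{-j}z\in R^\circ$.

We prove by induction that every result $Y$ of the frozen program on $\varepsilon x$ has two properties:
\begin{enumerate}
\item[(i)] $v(Y-f(\varepsilon x))\ge2k$ for some noncommutative polynomial $f$ over $R$;
\item[(ii)] $v(Y-Y')\ge km$ for some matrix $Y'$ over $R^\circ$.
\end{enumerate}
They hold for $I$ and the inputs. They are preserved by products and by linear combinations with coefficients in $R$. Consider a call with operand $Y$ and constant $d\ne0$, and put $j=v(Y)$.

If $j=0$, then (i) gives $Y=c(I-N)$, with $c$ a unit of $R$ and $v(N)\ge1$. Modulo $\varepsilon^{km}$ the result equals $dc^{-1}\sum_{i<km}N^i$, so it has both properties.

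Let $j\ge1$. The constant $d$ is the product of the determinants of the operand on all summands. A good summand contributes order at least $2kj$, and any other contributes order at least $0$. Moreover $dY^{-1}=(d/\det Y)Y^*$, where $Y$ has order $2k$ as a matrix. Therefore
$$
v(d)\ge m'j,\qquad v(dY^{-1})\ge(m'-1)j\ge mj/2 .
$$
So the result satisfies (i) with $f=0$. If $j\ge2k$, it also satisfies (ii) with the zero matrix.

There remains (ii) for $1\le j<2k$. By (i) for $Y$ and the independence of words, the residue of $\varepsilon^{-j}Y$ is $g(x)$ for a nonzero polynomial $g$ over $\kappa$ of degree less than $2k$. Let $Y'$ be given by (ii) for $Y$. The matrix $\varepsilon^{-j}Y'$ lies over $R^\circ$ and has the same residue. By the claim, it is invertible over $R^\circ$. Hence $dY'^{-1}$ lies over $R^\circ$, and
$$
v(dY^{-1}-dY'^{-1})=v\big(dY^{-1}(Y'-Y)Y'^{-1}\big)\ge m'j-2j+km\ge km .
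$$
This completes the induction.

The output is $\varepsilon^{km-1}uS(x)^{-1}$, where $u=\varepsilon^{-km}\det\cA$ is a unit of $R$. Apply (ii) to it and divide by $\varepsilon^{km-1}$. We find that the residue of $uS(x)^{-1}$ is defined at $\xi^\circ$. This contradicts $(*)$ over the field $\kappa$. The upper bound was given in Section 1.
\qed
\end{proof}

\begin{theorem}
Every correct network for block $(k,k)$ of $\cA^{-1}$ has a path on which the nodes that contain inversions read at least $k$ blocks in total. In particular, if every node reads at most $s$ blocks, the depth is at least $k/s$.
\end{theorem}
\begin{proof}
Let the weight of a node be the number of blocks that it reads if it contains an inversion, and zero otherwise. Let $r$ be the greatest weight of a path ending at a given node. We claim that the program formed by this node and its predecessors is defined at a point of level $r$.

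The input blocks are defined at the zero point, which has level $0$. By induction, all predecessors are defined at a common point of level $r_0$, the greatest of their values of $r$. A node without inversions is defined there too. To any other node we apply Lemma \ref{node}, with the blocks that it reads as the $y_i$. This proves the claim.

If $r\le k-1$ at the output node, the output is defined at a generic point of level $k-1$. By correctness it equals $S(x)^{-1}$ on indeterminate points of that size, which contradicts $(*)$.
\qed
\end{proof}

\section{The algorithm}

In Gaussian elimination a processor holding $s$ blocks inverts a pivot of only $\sqrt s$ block rows, which leads to about $k/\sqrt s$ rounds. To reach the bound of Theorem 3 we pass to a block Hankel matrix, as in the block Wiedemann method \cite{Co}, and apply the block form of Chebyshev's recurrence for orthogonal polynomials \cite{Ga}. Both tools are classical. What matters here is that $\tau$ steps of the recurrence depend on only $O(\tau)$ blocks.

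\bigskip
\centerline{\bf Algorithm HankelInv}
\medskip

\noindent{\it Input:} $\cA$, consisting of $k\times k$ generic blocks.

\noindent{\it Output:} $\cA^{-1}$.

\medskip\noindent
1. Compute $\cA^2,\dots,\cA^{2k-1}$ by repeated doubling, and put $h_j=(\cA^{j+1})_{11}$ for $0\le j\le2k-2$. For $0\le i<k$, let block row $i$ of $\mathcal L$ be the first block row of $\cA^i$, and let block column $i$ of $\mathcal R$ be the first block column of $\cA^i$.

\medskip\noindent
2. Put $p_{-1}=0$, $p_0=I$, $c_{-1,j}=0$, $c_{0,j}=h_j$ and $b_0=0$. Write $d_i=c_{i,i}$, and let $z$ be a central variable. For $i=0,\dots,k-2$ compute
\begin{gather*}
b_i=d_id_{i-1}^{-1}\quad(i\ge1),\qquad a_i=(c_{i,i+1}-b_ic_{i-1,i})\,d_i^{-1},\\
p_{i+1}=(z-a_i)p_i-b_ip_{i-1},\\
c_{i+1,j}=c_{i,j+1}-a_ic_{i,j}-b_ic_{i-1,j}\qquad(0\le j\le2k-3-i).
\end{gather*}
Let block row $i$ of $P$ consist of the coefficients $p_{i,0},\dots,p_{i,k-1}$ of $p_i$.

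\medskip\noindent
3. Concurrently with step 2, run the same recurrence with all products reversed. Let the coefficients of its polynomials form the block columns of $Q$.

\medskip\noindent
4. Output $\mathcal R\,Q\,\mathrm{diag}(d_0^{-1},\dots,d_{k-1}^{-1})\,P\,\mathcal L$.

\begin{theorem}
For every $s\ge2$, HankelInv is a correct network for $\cA^{-1}$ of depth $O(k/s+\log^2k)$, with polynomially many steps in $k$, in which every node reads at most $s$ blocks. Hence for $2\le s\le k/\log^2k$ the optimal depth is $\Theta(k/s)$.
\end{theorem}
\begin{proof}
We have $H:=(h_{i+j})_{0\le i,j<k}=\mathcal L\cA\mathcal R$. By induction $c_{i,j}=\sum_lp_{i,l}h_{l+j}$, and $c_{i,j}=0$ for $j<i$. Indeed, $b_i$ and $a_i$ are chosen to annihilate $c_{i+1,i-1}$ and $c_{i+1,i}$. Thus $P$ is lower unitriangular and $PH$ is upper triangular with diagonal $d_0,\dots,d_{k-1}$. Likewise $Q$ is upper unitriangular and $HQ$ is lower triangular. So $PHQ=\mathrm{diag}(d_i)$, and step 4 gives $\mathcal RH^{-1}\mathcal L=\cA^{-1}$ wherever the program is defined.

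For $m=1$, the product $d_0\cdots d_{i-1}$ is the leading minor of $H$ of order $i$. It equals $\pm1$ when $\cA$ permutes the first $i$ coordinates cyclically. So the program is defined on generic scalars, and hence on generic blocks of every order.

Steps 1 and 4 consist of $O(\log k)$ successive stages of products of $k\times k$ arrays, and of $k$ concurrent inversions. They have depth $O(\log^2k)$ with nodes that read two blocks.

In step 2, suppose that rows $i-1$ and $i$ of the arrays $(c_{i,j})$ and $(p_{i,j})$ are known. All $a_l,b_l$ with $i\le l<i+\tau$ are determined by columns $i-1,\dots,i+2\tau$ of these two rows of $c$. For $i<l\le i+\tau$, the block $c_{l,j}$ needs in addition columns $j,\dots,j+\tau$ of the same rows. The block $p_{l,j}$ needs in addition columns $j-\tau,\dots,j$ of the two rows of $p$. So each block in the next $\tau$ rows is computed by one node that reads at most $6\tau+6$ blocks.

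For $s\ge12$ take $\tau=\lfloor s/6\rfloor-1$. For $s<12$ compute each row in a constant number of rounds. In both cases step 2 has depth $O(k/s+1)$, and the same holds for step 3.
\qed
\end{proof}

\subsection{Example}

Let $k=2$ and $\cA=\left(\begin{smallmatrix}A&C\\B&D\end{smallmatrix}\right)$. Step 1 gives
$$
h_0=A,\qquad h_1=A^2+CB,\qquad h_2=A^3+ACB+CBA+CDB,
$$
$$
\mathcal L=\begin{pmatrix}I&0\\A&C\end{pmatrix},\qquad
\mathcal R=\begin{pmatrix}I&A\\0&B\end{pmatrix}.
$$
Step 2 gives $d_0=A$ and
$$
d_1=h_2-h_1h_0^{-1}h_1=C(D-BA^{-1}C)B .
$$
Block $(2,2)$ of the output is $Bd_1^{-1}C=(D-BA^{-1}C)^{-1}$. Both nested inversions can be done by a processor that reads three blocks instead of four. For general $k$ it reads $2k-1$ blocks instead of $k^2$. By Theorem 3, fewer than $k$ would not suffice.

\section{Discussion on the results}

Take $k=2$, the case of \cite{Ma} and \cite{AM}. A recursive step with two rounds and exact divisions needs at most eight operations. A regular step with one round needs more than $\sqrt{m/8}-6$, and so does a division-free step with any number of rounds. Thus a bounded amount of redundant work can improve the constant in the depth of a regular scheme, as it does in \cite{AM}, but cannot make the depth sublinear. The divisions that confine these methods to a domain also cannot be removed at bounded cost.

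For communication, a change of algorithm does help. HankelInv lowers the number of rounds from about $k/\sqrt s$ to $O(k/s+\log^2k)$. By Theorem 3, no number of processors and no amount of local work brings a correct network below $k/s$.

The results have the following limits. They count operations on square blocks of equal order, without transposition, and are not lower bounds for general arithmetic circuits. Theorems 1 and 2 are sharp in $m$, but leave a polynomial gap in $k$. We do not know whether regularity can be dropped from Theorem 1. A counterexample would have to divide by a scalar that vanishes on every input with diagonal blocks. Finally, HankelInv assumes generic input, as does the algorithm of \cite{AM}, and performs more arithmetic than elimination.

\begin{thebibliography}{99}

\bibitem{AM} Akritas, A., Malaschonok, G.: Computation of the adjoint matrix. In: ICCS 2006, Part II, LNCS 3992, Springer (2006) 486--489

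\bibitem{Am} Amitsur, S.A.: Rational identities and applications to algebra and geometry. J. Algebra 3 (1966) 304--359

\bibitem{Co} Coppersmith, D.: Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. Math. Comp. 62 (1994) 333--350

\bibitem{DM} Derksen, H., Makam, V.: Polynomial degree bounds for matrix semi-invariants. Adv. Math. 310 (2017) 44--63

\bibitem{Ga} Gautschi, W.: Orthogonal Polynomials: Computation and Approximation. Oxford University Press (2004)

\bibitem{HW} Hrube\v s, P., Wigderson, A.: Non-commutative arithmetic circuits with division. Theory of Computing 11 (2015) 357--393

\bibitem{IQS} Ivanyos, G., Qiao, Y., Subrahmanyam, K.V.: Non-commutative Edmonds' problem and matrix semi-invariants. Comput. Complexity 26 (2017) 717--763

\bibitem{KV} Kaliuzhnyi-Verbovetskyi, D.S., Vinnikov, V.: Noncommutative rational functions, their difference-differential calculus and realizations. arXiv:1003.0695 (2010)

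\bibitem{KP} Kaltofen, E., Pan, V.: Processor efficient parallel solution of linear systems over an abstract field. In: Proc. SPAA 1991, ACM, 180--191

\bibitem{Ma} Malaschonok, G.: Effective matrix methods in commutative domains. In: Formal Power Series and Algebraic Combinatorics, Springer (2000) 506--517; arXiv:1711.09456

\bibitem{PS} Paterson, M.S., Stockmeyer, L.J.: On the number of nonscalar multiplications necessary to evaluate polynomials. SIAM J. Comput. 2 (1973) 60--66

\bibitem{PrS} Preparata, F.P., Sarwate, D.V.: An improved parallel processor bound in fast matrix inversion. Inform. Process. Lett. 7 (1978) 148--150

\bibitem{Re} Reutenauer, C.: Inversion height in free fields. Selecta Math. (N.S.) 2 (1996) 93--109

\bibitem{SCKD} Solomonik, E., Carson, E., Knight, N., Demmel, J.: Trade-offs between synchronization, communication, and computation in parallel linear algebra computations. ACM Trans. Parallel Comput. 3 (2016)

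\bibitem{St} Strassen, V.: Gaussian elimination is not optimal. Numer. Math. 13 (1969) 354--356

\bibitem{Vi} Villard, G.: On computing the determinant over a ring. arXiv:2611.07786 (2026)

\end{thebibliography}
\end{document}
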